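# On the Prediction-Tuned Lasso in Model Selection with General Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Leng, Lin and Wahba showed that, for orthogonal designs with superfluous variables, the Lasso tuned to minimize the true squared prediction loss selects the right model with probability bounded away from one. They expected the same conclusion for general designs. We prove it in the Gaussian linear model for every fixed design in which the $s\ge1$ important covariates are linearly independent and do not span all the covariates. The probability of selecting the right model is at most $1-cs^{-4}$, where $c>0$ is an absolute constant. The sample size, the number of covariates, their correlations and the signal strength play no role. We also show that a polynomial dependence on $s$ is unavoidable: there are standardized designs of full rank, with superfluous variables, and coefficient vectors for which the probability is at least $1-Cs^{-\kappa}$, with absolute constants $C,\kappa>0$. Thus prediction tuning can select consistently when the number of important variables grows. For orthonormal designs we find the best constant exactly.

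**Keyword:** consistent model selection, correlated design, Lasso, prediction oracle, variable selection

## 1 Introduction

The Lasso of Tibshirani (1996) uses one tuning parameter both to shrink coefficients and to remove variables. Under conditions on the design and the signal, a suitable value of this parameter identifies the important variables consistently (Meinshausen & Bühlmann 2006, Zhao & Yu 2006). The parameter is usually chosen for prediction, however. This paper asks how often the value that predicts best can also give the right model.

We work with the model
$$\mathbf y=X\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),$$
where $X=(\mathbf x_1,\dots,\mathbf x_d)$ is fixed. Let $S=\{j:\beta_j\ne0\}$ and $s=|S|$, and let $X_S$ contain the columns indexed by $S$. Our standing assumption is
$$1\le s=\operatorname{rank}X_S<\operatorname{rank}X. \tag{1.1}$$
It holds for every design of full column rank when $1\le s<d$, and it allows $d>n$. A design is *standardized* if its columns have mean zero and unit length.

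Leng, Lin & Wahba (2004, Theorem 4.1) considered $X^TX=I_d$. They bounded the probability that the prediction-tuned Lasso selects $S$ by a constant less than one and free of $n$. The constant in their proof involves the sizes of the nonzero coefficients. They also treated two correlated covariates, and conjectured that the conclusion extends to general designs.

Meinshausen & Bühlmann (2006) gave a graphical model in which the prediction oracle is inconsistent. The closest later result is that of Lyu, Tai, Kolar & Aragam (2024). For Gaussian random designs and out-of-sample loss, they bound the probability of correct selection by a quantity of order
$$2^s\big(d^{-\Omega(1/\chi)}+sd\,e^{-\Omega(n/(s^2\chi^6))}\big),$$
where $\chi$ is the condition number of the joint covariance matrix. This is informative when $s$ is at most of order $\chi^{-1}\log d$ and $n$ is large. Flynn, Hurvich & Simonoff (2017) studied how superfluous variables increase the optimal loss for orthonormal designs. Choudhury & Das (2025) showed that $K$-fold cross validation is inconsistent for selection when $d$ is fixed and the Gram matrix has a nonsingular limit. None of these results is uniform over designs.

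Let $P^*(s)$ be the supremum of the probability of correct selection over all $n,d,X,\beta,\sigma$ satisfying (1.1). We prove that
$$c\,s^{-4}\le 1-P^*(s)\le C\,s^{-\kappa} \tag{1.2}$$
for absolute constants $c,C,\kappa>0$. The first inequality proves the conjecture under (1.1), with a constant that depends on $s$ alone. The second shows that no constant below one works for all $s$, even for standardized designs of full rank.

Section 2 collects the facts about the Lasso that we use. Section 3 describes the event of correct selection and gives the best constant for orthonormal designs. The two inequalities in (1.2) are proved in sections 4 and 5, and section 6 discusses their scope.

## 2 The Lasso and prediction tuning

By rescaling we take $\sigma=1$. We write $|\cdot|$ for the Euclidean norm and $\Pi_A$ for the projection onto a closed convex set $A$. For $\lambda\ge0$, a Lasso solution minimizes
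$$\tfrac12|\mathbf y-Xb|^2+\lambda\|b\|_1 .$$
A vector $b$ is a solution if and only if
$$\|X^T(\mathbf y-Xb)\|_\infty\le\lambda,\qquad \mathbf x_j^T(\mathbf y-Xb)=\lambda\operatorname{sign}(b_j)\ \text{ whenever } b_j\ne0. \tag{2.1}$$
The fit $\hat\eta(\lambda)=Xb$ is unique. For $\lambda>0$ it satisfies
$$\mathbf y-\hat\eta(\lambda)=\lambda\,\Pi_K(\mathbf y/\lambda),\qquad K=\{u:\|X^Tu\|_\infty\le1\}; \tag{2.2}$$
see Tibshirani & Taylor (2012). The fit is 1-Lipschitz in $\mathbf y$, continuous in $\lambda$, and zero for large $\lambda$. The norm of the residual is nondecreasing in $\lambda$.

*Prediction tuning* chooses $\lambda\ge0$ to minimize the squared loss
$$SL(\lambda)=|\hat\eta(\lambda)-X\beta|^2 .$$
Let $\mathcal E$ be the event that some minimizer of $SL$ has a solution with support $S$. Upper bounds on $\Pr(\mathcal E)$ hold for every rule for breaking ties. The construction in section 5 will also work for every such rule.

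## 3 The selection event and orthogonal designs

Let $V$ be the column space of $X_S$, and put $e=\Pi_V\epsilon$ and $\epsilon^\perp=\epsilon-e$. These vectors are independent, and $X^T\epsilon^\perp\ne0$ almost surely by (1.1). Fix such an $\epsilon^\perp$ and regard $\mathcal E$ as a subset of $V$.

For $x\in V$ let $b(x)=\beta_S+(X_S^TX_S)^{-1}X_S^Tx$. For $z\in\{-1,1\}^S$ define
$$a_z=X_S(X_S^TX_S)^{-1}z,\qquad v_z=a_z/|a_z|,\qquad t_z=z^T\beta_S,$$
$$g_z(e)=\langle v_z,e\rangle,\qquad p_z(e)=e-g_z(e)v_z .$$
The set $I_z=\{g>0:\|X^T(\epsilon^\perp+gv_z)\|_\infty\le g/|a_z|\}$ is an interval, possibly empty. We call the convex set
$$Q_z=\{e\in V:\ \operatorname{sign}b(p_z(e))=z,\ g_z(e)\in I_z\}$$
a *tube*. If $e\in Q_z$, then by (2.1) the vector $b(p_z(e))$, extended by zeros, is a solution at $\lambda=g_z(e)/|a_z|$. Its loss is $|e|^2-g_z(e)^2$.

Part (i) of the next lemma says that the path is tangent to a level set of the loss. Lyu et al. (2024) use a tangency argument of this kind for random designs.

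**Lemma 3.1.** *Assume (1.1).*

*(i) If $e\in\mathcal E$, then an optimal solution with support $S$ equals $b(p_z(e))$ for a tube $Q_z$ containing $e$.*

*(ii) If $e\in Q_z$, then $t_z>0$, and $\langle v_{z'},p_z(e)\rangle\le0$ whenever $t_{z'}\ge t_z$.*

*(iii) The sign vector $z=z(e)$ in (i) is the unique minimizer of $t_z$ among the tubes containing $e$.*

*(iv) On $\mathcal E$ write $v(e)=v_{z(e)}$, $g(e)=g_{z(e)}(e)$ and $r(e)=g(e)v(e)$. If $e,e'\in\mathcal E$ have norms at most $R$, then*
$$|r(e)-r(e')|^2\le6R\,|e-e'| .$$

*Proof.* (i) Let $b$ be the solution, $z$ its sign vector on $S$, and $\lambda$ its parameter. If $\lambda=0$, then (2.1) forces $X^T\epsilon^\perp=0$. Hence $\lambda>0$.

Let $\lambda'=\lambda+h$, $u=\Pi_K(\mathbf y/\lambda)$ and $u'=\Pi_K(\mathbf y/\lambda')$. By (2.2), both $u-u'$ and $\hat\eta(\lambda)-\hat\eta(\lambda')$ are $O(h)$, and $\langle\hat\eta(\lambda'),u-u'\rangle\le0$. Therefore
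$$\sum_{j\in S}|b_j|(1-z_j\mathbf x_j^Tu')=\langle\hat\eta(\lambda),u-u'\rangle\le\langle\hat\eta(\lambda)-\hat\eta(\lambda'),u-u'\rangle=O(h^2).$$
All summands are nonnegative, so $X_S^Tu'=z+O(h^2)$. It follows that
$$SL(\lambda')-SL(\lambda)=-2h\,z^T(b_S-\beta_S)+O(h^2).$$
Optimality gives $z^T(b_S-\beta_S)=0$, so $X_S(b_S-\beta_S)$ is orthogonal to $a_z$. By (2.1) this vector is $e-\lambda a_z$. Hence it equals $p_z(e)$, and $e\in Q_z$.

(ii) Put $b=b(p_z(e))$. Since $p_z(e)\perp a_z$, we have $t_z=z^Tb=\|b\|_1>0$. Also $\langle a_{z'},p_z(e)\rangle=z'^Tb-t_{z'}\le t_z-t_{z'}$.

(iii) Suppose $e\in Q_z\cap Q_{z'}$, $z\ne z'$ and $t_{z'}\ge t_z$. By (ii), $0<g_{z'}(e)\le\langle v_z,v_{z'}\rangle g_z(e)<g_z(e)$. So $z$ gives a strictly smaller loss.

(iv) We may assume $t_{z(e)}\ge t_{z(e')}$. Then (ii) gives $\langle r(e),e'-r(e')\rangle\le0$, whence
$$|r(e)-r(e')|^2\le g(e')^2-g(e)^2+2\langle r(e),e-e'\rangle .$$
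The function $D(e)=\min_\lambda SL(\lambda)^{1/2}$ is 1-Lipschitz, and $g(e)^2=|e|^2-D(e)^2$ on $\mathcal E$. Thus $|g(e')^2-g(e)^2|\le4R|e-e'|$. The last term is at most $2R|e-e'|$. □

For orthonormal designs the probabilities of the tubes can simply be added. Let $\Phi$ be the standard normal distribution function.

**Theorem 3.1.** *If $X^TX=I_d$ and $1\le s<d$, then*
$$\Pr(\mathcal E)\le C_0(s,d):=\int_0^\infty\{2\Phi(t/\sqrt s)-1\}^{d-s}\,d\Phi(t)<\tfrac12 .$$
*Moreover, $\Pr(\mathcal E)\to C_0(s,d)$ as $\min_{j\in S}|\beta_j|\to\infty$.*

*Proof.* Here $g_z(e)\in I_z$ means $\max_{k\notin S}|\mathbf x_k^T\epsilon|\le g_z(e)/\sqrt s$. With $\epsilon^\perp$ random again, this event has probability $C_0(s,d)$ and is independent of $p_z(e)$.

If $s=1$, only one $z$ has $t_z>0$, and the bound follows. If $s\ge2$, the variables $z_j\mathbf x_j^Tp_z(e)$, $j\in S$, have variance $1-1/s$ and covariances $-1/s$. Normal orthant probabilities with fixed means and variances are nondecreasing in the covariances (Slepian 1962). Hence
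$$\Pr\{\operatorname{sign}b(p_z(e))=z\}\le\prod_{j\in S}\Phi\big(z_j\beta_j/\sqrt{1-1/s}\big).$$
These products sum to one over $z$, which proves the bound.

Now take $z=\operatorname{sign}\beta_S$, and suppose $g_z(e)\in I_z$ and $|e|<\min_S|\beta_j|$. Then $e\in Q_z$. For $\lambda\le\min_S|\mathbf x_j^T\mathbf y|$, soft thresholding gives
$$SL(\lambda)=\sum_{j\in S}(z_j\mathbf x_j^T\epsilon-\lambda)^2+\sum_{k\notin S}(|\mathbf x_k^T\epsilon|-\lambda)_+^2 .$$
This convex function is stationary at $g_z(e)/\sqrt s$, where it is at most $|e|^2$. For larger $\lambda$ the loss is at least $\min_S\beta_j^2$. So $\mathcal E$ occurs, and the limit follows. □

In particular $C_0(1,d)=1/(2d)$, the value in Lemma 3.1 of Leng et al. (2004).

## 4 Problems with general designs

**Theorem 4.1.** *There is an absolute constant $c>0$ such that, for all $n,d,X,\beta$ satisfying (1.1), the prediction-tuned Lasso selects the right model with probability at most $1-cs^{-4}$.*

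There can be exponentially many tubes, but a random ellipse crosses few of their boundaries. Counting crossings on such an ellipse is the method used by Kane (2009) for Gaussian noise sensitivity.

Keep $\epsilon^\perp$ fixed. Let $e,e'$ be independent standard normal vectors in $V$, and put
$$e(\alpha)=e\cos\alpha+e'\sin\alpha,\qquad \alpha\in\mathbb R/2\pi\mathbb Z .$$
The *break points* are $\alpha=\pi$ and the points at which $\{z:e(\alpha)\in Q_z\}$ is not locally constant. Let $N$ be their number.

**Lemma 4.1.** *If $s\ge2$, then $\mathbb EN\le17s^2$.*

*Proof.* Only $z$ with $t_z>0$ matter. Put $O_z=\{x\in V:\operatorname{sign}b(x)=z\}$. Let $A_z$ count the $\alpha$ with $p_z(e(\alpha))\in\partial O_z$, and let $B_z$ indicate that $p_z(e(\alpha))\in O_z$ for some $\alpha$. Almost surely $g_z(e(\alpha))$ takes each endpoint of $I_z$ at most twice. Thus
$$N\le1+\sum_z(A_z+4B_z).$$

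The law of $(A_z,B_z)$ is determined by an ellipse generated by two independent standard normal vectors in $v_z^\perp$. We realize all these ellipses on one surface. Let $G:\mathbb R^3\to V$ have independent standard normal columns. The vector $G^Tv_z$ is independent of $\Pi_{v_z^\perp}G$. So the image under $G$ of the great circle orthogonal to $G^Tv_z$ has the required law. It suffices to bound the sum in this coupling.

On the unit sphere of $\mathbb R^3$, the equations $b_j(G\theta)=0$ define at most $s$ circles. They cut the sphere into at most $s^2-s+2$ regions, so $\sum_zB_z\le2s^2$.

The subset of $v_z^\perp$ on which two given coordinates of $b$ vanish has codimension two if $s\ge3$. It is empty if $s=2$, because $t_z\ne0$. Almost surely the ellipse misses it. Hence each point counted by $A_z$ lies on exactly one circle $j$, and its other signs agree with $z$.

Circle $j$ carries at most $2s$ patterns of nonzero signs in the other coordinates, and each pattern agrees with two vectors $z$. So at most $4s^2$ pairs $(z,j)$ contribute. Each contributes at most two points, since along the ellipse $b_j$ is a sinusoid plus $\beta_j\ne0$. Thus $\sum_zA_z\le8s^2$, and $\mathbb EN\le1+16s^2$. □

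*Proof of Theorem 4.1.* We prove the bound conditionally on $\epsilon^\perp$. If it fails for every $c$, there is a sequence of triples $(X,\beta,\epsilon^\perp)$ along which $\rho=\Pr(e\notin\mathcal E)$ satisfies $s^4\rho\to0$. All limits below refer to this sequence. For $s=1$ the only possible tube lies in a half-line and $\rho\ge1/2$, so we may assume $s\ge2$.

Let $R^2=|e|^2+|e'|^2$, and let $T$ be the measure of $\{\alpha:e(\alpha)\notin\mathcal E\}$. For each $\alpha$, the pair $(e(\alpha),\dot e(\alpha))$ has the law of $(e,e')$, and its squared norm is $R^2$. The chi-squared tail bound gives
$$\mathbb E(R^4T)=2\pi\,\mathbb E(R^41_{\{e\notin\mathcal E\}})\le C\rho\{s+\log(1/\rho)\}^2,$$
read as zero if $\rho=0$. By Lemma 4.1 and the Cauchy–Schwarz inequality, $\mathbb E(R^2\sqrt{NT})\to0$.

Consider the open arcs between successive break points that contain a time with $e(\alpha)\in\mathcal E$, in cyclic order. In the $i$th arc, let $[\alpha_i,\alpha_i']$ be the smallest closed interval containing all such times. By Lemma 3.1(iii), $v(e(\alpha))$ has a single value $v_i$ at these times. Put
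$$r_i(\alpha)=\langle v_i,e(\alpha)\rangle v_i,\qquad J_i=|r_{i+1}(\alpha_{i+1})-r_i(\alpha_i')|,\qquad J=\sum_iJ_i .$$
The gaps between these intervals have total length at most $T$. By Lemma 3.1(iv), $J_i^2$ is at most $6R^2$ times the length of the $i$th gap. Hence $J\le R\sqrt{6NT}$. Since also $T\le\sqrt{2\pi NT}$, we obtain
$$\mathbb E(RJ)\to0,\qquad \mathbb E(R^2T)\to0 . \tag{4.1}$$

*Step 1: $g(e)$ is rarely small.* We use an approximate form of Stein's (1981) identity. Fix $0<\gamma<1$ and let $f(g)=\min(g,\gamma)-\gamma g$. The map $\Psi(r)=f(|r|)r/|r|$ is the projection onto a ball minus $\gamma r$. It is 2-Lipschitz, and $|\Psi(r)|\le|r|$.

On $[\alpha_i,\alpha_i']$ the function $\langle\Psi(r_i(\alpha)),\dot e(\alpha)\rangle$ has, almost everywhere, the derivative
$$F(\alpha)=f'(g)\langle v_i,\dot e(\alpha)\rangle^2-gf(g),\qquad g=\langle v_i,e(\alpha)\rangle\ge0,$$
and $|F|\le2R^2$. Its jumps across the gaps total at most $2RJ+R^2T$ in absolute value. Summing around the circle and then discarding the times outside $\mathcal E$ gives
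$$\Big|\int_{\{e(\alpha)\in\mathcal E\}}F(\alpha)\,d\alpha\Big|\le2RJ+3R^2T .$$
Now $\dot e(\alpha)$ is standard normal and independent of $e(\alpha)$. By (4.1),
$$\mathbb E\big[1_{\mathcal E}(e)\{f'(g(e))-g(e)f(g(e))\}\big]\to0 .$$
Since $f'(g)-gf(g)\ge1_{\{g<\gamma\}}-\gamma-\gamma(g-g^2)\ge1_{\{g<\gamma\}}-5\gamma/4$, we conclude that
$$\limsup\Pr\{e\in\mathcal E,\ g(e)<\gamma\}\le5\gamma/4 . \tag{4.2}$$

*Step 2: $v$ is nearly constant on half-spaces.* Suppose that $e,e'\in\mathcal E$, that $g(e)$ and $\langle v(e),e'\rangle$ are at least $\gamma$, and that $8RJ\le\gamma^2$. Then $\langle v(e),e(\alpha)\rangle\ge\gamma$ on $[0,\pi/2]$. Almost surely $0$ and $\pi/2$ are not break points.

Follow the intervals from $0$ to $\pi/2$. As long as $|v_i-v(e)|\le\gamma/(2R)$, we have $|r_i(\alpha_i')|\ge\gamma/2$, and therefore $|v_{i+1}-v_i|\le4J_i/\gamma$. Since $4J/\gamma\le\gamma/(2R)$, induction gives
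$$|v(e')-v(e)|\le4J/\gamma .$$
The ratio $\sqrt s/R$ is bounded in probability, so $\sqrt sJ\to0$ in probability by (4.1). Also $\Pr\{e\in\mathcal E,\ 0<\langle v(e),e'\rangle<\gamma\}\le\gamma$.

For a unit vector $v$ and $\delta>0$, put $\mathcal E_v=\{x\in\mathcal E:|v(x)-v|\le\delta/\sqrt s\}$. Using (4.2) and letting $\gamma\downarrow0$, we find for every fixed $\delta$ that
$$\Pr\{e\in\mathcal E,\ \langle v(e),e'\rangle>0,\ e'\notin\mathcal E_{v(e)}\}\to0 .$$
Call $v$ *dominant* if $\Pr\{\langle v,e'\rangle>0,\ e'\notin\mathcal E_v\}\le\delta$. By Markov's inequality we can let $\delta\to0$ so slowly that
$$\Pr\{e\in\mathcal E,\ v(e)\text{ is dominant}\}\to1 . \tag{4.3}$$

*Step 3: dominant vectors lie in one cap.* Let $z_0=\operatorname{sign}\beta_S$, which maximizes $t_z$. We claim that eventually every dominant vector makes an angle less than $\pi/4$ with $v_{z_0}$.

Suppose that, along a subsequence, a dominant $v$ violates this. Let $z_1$ maximize $t_z$ over $\{z(x):x\in\mathcal E_v\}$. Since $t_{z_1}>0$, we have $z_1\ne-z_0$. So the unit vector $w$ in the direction of $v_{z_0}+v_{z_1}$ is well defined. Its angle with $v$ lies in $[\pi/8-o(1),\pi/2+o(1)]$. Hence $w_\perp=w-\langle w,v\rangle v$ eventually has norm at least $1/3$.

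For $x\in\mathcal E_v$, Lemma 3.1(ii) gives $\langle w,x-r(x)\rangle\le0$, and thus
$$\langle w_\perp,x\rangle\le2\delta|x|/\sqrt s .$$
The variables $\langle w_\perp,e'\rangle$ and $\langle v,e'\rangle$ are independent, and $|e'|/\sqrt s$ is bounded in probability. Therefore $\Pr\{\langle v,e'\rangle>0,\ e'\notin\mathcal E_v\}\ge1/4-o(1)$. This contradicts dominance and proves the claim.

*Step 4: conclusion.* Any two dominant vectors $v,v'$ now make an acute angle. Their positive half-spaces intersect in a set of probability at least $1/4>2\delta$. So $\mathcal E_v\cap\mathcal E_{v'}$ is nonempty, and $|v-v'|\le2\delta/\sqrt s$.

Fix one dominant $v$. By (4.3) and $g(e)>0$, the event $\langle v,e\rangle>-2\delta|e|/\sqrt s$ has probability tending to one. But $\langle v,e\rangle$ is standard normal, so this probability tends to $1/2$. This contradiction proves the theorem. □

## 5 Designs for which prediction tuning succeeds

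**Theorem 5.1.** *There are absolute constants $C,\kappa>0$ with the following property. For all $n>d>s\ge1$, there are a standardized design of rank $d$ and a vector $\beta$ with $s$ nonzero coefficients such that, with probability at least $1-Cs^{-\kappa}$, every minimizer of $SL$ gives the right model.*

We reduce the theorem to a problem about half-spaces in $\mathbb R^3$ and then solve that problem. The reduction controls the Lasso path through widely separated scales. Mairal & Yu (2012) used separated scales to construct paths with many segments.

A *cut* is a half-space $\{x\in\mathbb R^3:\langle u,x\rangle\le c\}$ in which $c$ and the third coordinate of $u$ are negative. For a list of cuts $(u_i,c_i)$, $1\le i\le m$, let $C_i$ be the intersection of the first $i$ half-spaces, with $C_0=\mathbb R^3$. Every $C_i$ has interior points. Moving the planes into place one at a time produces the sets and the path
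$$C_{i,c}=C_{i-1}\cap\{\langle u_i,x\rangle\le c\},\qquad \Gamma(\xi)=\{\Pi_{C_{i,c}}\xi:\ 1\le i\le m,\ c\ge c_i\}.$$
The path is compact and contains $\xi$. Call $\xi$ *clean* if $|\xi|<\operatorname{dist}(0,C_m)$ and every point of $\Gamma(\xi)$ nearest to the origin differs from $\xi$ and lies on none of the planes $\langle u_i,x\rangle=c_i$. In probability statements, $\xi$ is standard normal in $\mathbb R^3$.

**Lemma 5.1.** *Take a list of $m\ge3$ cuts, integers $n>d>s\ge m+3$, and $\delta>0$. There are a standardized design of rank $d$ and a $\beta$ with $s$ nonzero coefficients such that every minimizer of $SL$ gives the right model with probability at least $\Pr(\xi\text{ is clean})-\delta$.*

*Proof.* We work in a $d$-dimensional subspace orthogonal to $\mathbf 1$, which will be the column space. The noise outside this subspace is irrelevant, so let $\epsilon$ be standard normal in it.

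Choose $\Lambda$ with $\Pr(|\epsilon|\ge\Lambda/2)\le\delta/2$. Append copies of a cut $x_3\ge\Lambda'$, with $\Lambda'>\max\{\Lambda,\operatorname{dist}(0,C_m)\}$, until $m=s-2$. Clean points remain clean, and now $\operatorname{dist}(0,C_m)>\Lambda$.

Write the subspace as the orthogonal sum of $\mathbb R^m$ and the span of orthonormal vectors $f_+,f_-,f_1,\dots,f_{d-s}$. Denote the components of $\epsilon$ by $\epsilon_0\in\mathbb R^m$, $\epsilon_\pm$ and $\epsilon_k$. Identify $\mathbb R^3$ with the first three coordinates of $\mathbb R^m$, and let $\xi$ be that part of $\epsilon_0$.

*The design.* For $0<\omega<1$, choose a basis $\tilde u_1,\dots,\tilde u_m$ of $\mathbb R^m$ with $|\tilde u_i-u_i|\le\omega$. Let $(w_i)$ be the basis dual to $(\omega^i\tilde u_i)$. Choose $\theta>0$ with $\theta\le\omega^{m+1}$ and $\theta\max_i|w_i|^2\le\omega$. Put $\rho_i=(1-\theta^2|w_i|^2)^{1/2}$, so that $1-\rho_i\le\theta\omega$. The important columns are
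$$\theta w_i-\rho_if_+\quad(1\le i\le m),\qquad f_+,\qquad f_-,$$
with coefficients $-\omega^ic_i/\theta$, $B$ and $B$. The superfluous columns are
$$\{(1-\theta^4)/2\}^{1/2}(f_+-f_-)+\theta^2f_k\qquad(1\le k\le d-s).$$
These $d$ columns are linearly independent and have unit length.

Write $X(b-\beta)=x+t_+f_++t_-f_-+\sum_kt_kf_k$ with $x\in\mathbb R^m$, and put $\ell_i(x)=\langle\tilde u_i,x\rangle-c_i$. The superfluous coefficients are $t_k/\theta^2$, and
$$b_i=\omega^i\ell_i(x)/\theta,\qquad b_++b_-=t_++t_-+\sum_{i\le m}\rho_ib_i+\text{constant}.$$
If $|b_\pm|$ is replaced by $b_\pm$ in the penalty, the problem separates. We get $t_\pm=\epsilon_\pm-\lambda$, and $t_k$ is $\epsilon_k$ soft thresholded at $\lambda/\theta^2$. With $\nu=2\lambda/\theta$, the vector $x$ minimizes
$$\tfrac12|x-\epsilon_0|^2+\nu\sum_i\omega^i\ell_i(x)_+-\frac\lambda\theta\sum_i\omega^i(1-\rho_i)\ell_i(x). \tag{5.1}$$

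These quantities do not depend on $B$, and they are bounded for $\lambda\le\Lambda$ and $|\epsilon|\le\Lambda$. Choose $B=B(\omega)$ so large that $b_\pm>0$ throughout this range. The separated solution is then the Lasso solution. For $\lambda\ge\Lambda$ the residual has norm at least $\Lambda$. So when $|\epsilon|<\Lambda/2$ we have $SL(\lambda)>|\epsilon|^2=SL(0)$, and such $\lambda$ are not optimal.

*The limit.* Fix $\epsilon$ with $|\epsilon|<\Lambda/2$ and $\xi$ clean. Let $\omega\to0$ with any $\lambda=\lambda(\omega)\le\Lambda$. The last sum in (5.1) is an affine function whose coefficients tend to zero. Pass to a subsequence along which each $\nu\omega^i$ converges in $[0,\infty]$.

Suppose that $i$ is the first index with a finite limit $\alpha$. The later weights tend to zero. Compare (5.1) with its values at points whose first three coordinates are interior to $C_{i-1}$. This shows that $x$ stays bounded, and that its first three coordinates converge to the minimizer $q$ of
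$$\tfrac12|q-\xi|^2+\alpha(\langle u_i,q\rangle-c_i)_+\quad\text{over }C_{i-1}. \tag{5.2}$$
Its other coordinates converge to those of $\epsilon_0$. Moreover $\lambda=\theta\nu/2\to0$. Hence
$$SL(\lambda)-\sum_kt_k^2\to|q|^2+Z,\qquad Z=|\epsilon_0|^2-|\xi|^2+\epsilon_+^2+\epsilon_-^2 . \tag{5.3}$$
If instead all the limits are infinite, the same comparison gives the limit $\Pi_{C_m}\xi$. The loss then eventually exceeds $\Lambda^2$, so this cannot happen for optimal $\lambda$.

The minimizers of (5.2), as $i$ and $\alpha$ vary, are exactly the points of $\Gamma(\xi)$. In one direction take $c=\max(c_i,\langle u_i,q\rangle)$. In the other, take $\alpha$ to be the Lagrange multiplier of the moving constraint.

Each of these points is obtained as a limit by choosing $\nu=(\alpha+\sqrt\omega)\omega^{-i}$. Whenever $\nu$ is bounded away from zero, as it is for this choice, $\lambda/\theta^2\to\infty$ and eventually all $t_k=0$. Thus
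$$\limsup\ \min_\lambda SL(\lambda)\le\min_{q\in\Gamma(\xi)}|q|^2+Z .$$

By (5.3), every limit $q$ arising from optimal values of $\lambda$ is a nearest point of $\Gamma(\xi)$. Since $q\ne\xi$, $\nu$ is bounded away from zero, and the superfluous coefficients eventually vanish. Since $q$ lies on none of the planes, eventually all $b_i\ne0$. So for small $\omega$ every optimal $\lambda$ gives the right model. Fatou's lemma completes the proof. □

**Lemma 5.2.** *There is an absolute constant $C$ such that, for every sufficiently large integer $L$, some list of at most $L^C$ cuts satisfies $\Pr(\xi\text{ is clean})\ge1-C/L$.*

We shave a cone very slowly with two kinds of cuts. "Flat" cuts stop just beyond the origin, and "steep" cuts stop farther away. We show that the nearest point of the path is reached as a flat cut moves through the origin, when no other cut is binding.

*Proof.* Set
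$$k=2L^{12},\qquad M=L^H,\qquad \Delta=M^{-1/2},\qquad \tau=M^{-3/2},\qquad \zeta=M^{-2}.$$
Here $H$ is a large absolute integer, chosen last. We write $U\lesssim W$ if $U\le L^{C}W$ for an absolute $C$ that does not depend on $H$.

*The cuts.* Let $A=\operatorname{diag}(L^3,L^{-3})$. For $x_3>0$ put $\bar x=A(x_1,x_2)^T/x_3$. For a unit vector $\phi\in\mathbb R^2$ put $u(\phi,a)=(A\phi,-a)$, so that
$$\langle u(\phi,a),x\rangle=x_3(\langle\phi,\bar x\rangle-a).$$
Fix $kM$ equally spaced directions $\phi$, numbered consecutively. Let $h_l=L^{-5}(1+\Delta)^l$, stopping at the first $l$ with $h_l>2L$. *Band* $l$ is the set $h_{l-1}\le x_3\le h_l$. There are $\lesssim1/\Delta$ bands.

To band $l$ we assign the *rounds* $j$ with $(l-1)k<j\le lk$. Put $a_j=1-5j\zeta$, so that $1-a_j\lesssim M^{-3/2}$ in all rounds. Round $j$ consists of the following cuts, in this order:

- the *steep* cuts $\langle u(\phi,a_j+\tau),x\rangle\le-\tau h_{l-1}$, for all $kM$ directions;
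- the *flat* cuts $\langle u(\phi,a_j-\zeta),x\rangle\le-\zeta^2h_0$, for the $M$ directions whose number is congruent to $j$ modulo $k$.

After the last round of band $l$ we add the *floor* $x_3\ge h_l$. The total number of cuts is $\lesssim M^{3/2}$.

*Their geometry.* Let $P_j$ be the part of band $l$ that satisfies the steep cuts of round $j$. These cuts read $\langle\phi,\bar x\rangle\le a_j+\tau(1-h_{l-1}/x_3)$, and $\tau\Delta=\zeta$. So, within the band,
$$\{|\bar x|\le a_j\}\subset P_j\subset\{|\bar x|\le a_j+2\zeta\}. \tag{5.4}$$
Say that $x$ *reaches* the cut $(u,c)$ if $\langle u,x\rangle\ge c$. For $x\in P_j$, (5.4) has the following consequences.

(a) The point $x$ reaches no steep or flat cut of an earlier round. That would require $|\bar x|\ge a_j+3\zeta$.

(b) If $x$ reaches a flat cut of round $j$, then $\langle\phi,\bar x\rangle\ge a_j-2\zeta$, so the angle between $\phi$ and $\bar x$ is less than $3/M$. The directions of these cuts are at least $2\pi/M$ apart, so $x$ reaches at most one of them.

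(c) If $x$ reaches a steep cut of round $j$ or $j+1$ belonging to the same band, then $\langle\phi,\bar x\rangle\ge a_j-5\zeta$, so the angle is less than $4/M$.

For a flat cut of round $j$ with normal $u$, define its *window* $W_u=P_j\cap u^\perp$ and the *foot* $p_u=\Pi_{u^\perp}\xi$. The window is convex, and by (b) its diameter is $\lesssim\Delta$. By (a) and (b), its points satisfy all preceding cuts. Hence
$$p_u\in W_u\ \text{ and }\ \langle u,\xi\rangle>0\quad\Longrightarrow\quad p_u\in\Gamma(\xi). \tag{5.5}$$

*The exceptional set.* Let $p$ be the projection of $\xi$ onto the cone $\{x:|A(x_1,x_2)^T|\le x_3\}$. We impose three conditions:

1. $|\xi|\le L$ and $|\xi_1|,|\xi_2|\ge1/L$.
2. $|p_3-h_l|>M^{-5/8}$ for every $l$.
3. Every foot $p_u$ is more than $M^{-5/4}$ from the relative boundary of $W_u$, and lies on none of the planes of the cuts.

Condition 1 fails with probability $O(1/L)$. Suppose it holds. Membership in the cone gives $|p_1|\le L^{-2}$. Membership of $\xi-p$ in the polar cone gives $|\xi_2-p_2|\le L^{-2}$. Therefore
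$$|\xi-p|\ge1/(2L),\qquad L^{-4}/2\le p_3\le L .$$
In particular $|\bar p|=1$, and $\xi-p$ is a positive multiple of $u(\bar p,1)$.

Given the direction of $\xi$, the height $p_3$ is a fixed multiple of $|\xi|$. This multiple is at least $L^{-5}/2$ under condition 1, and $|\xi|$ has a bounded density. So condition 2 excludes further probability $\lesssim M^{-5/8}/\Delta=M^{-1/8}$.

Each foot is standard normal in its plane $u^\perp$, which differs from every cut plane. There are $\lesssim M/\Delta$ windows, each of perimeter $\lesssim\Delta$. So condition 3 fails with probability $\lesssim M^{-1/4}$.

For large $H$ the three conditions therefore hold with probability $1-O(1/L)$. We show that they make $\xi$ clean. The last floor already gives $|\xi|<\operatorname{dist}(0,C_m)$.

*Step 1: some foot is on the path.* Let $p$ lie in band $l$. Choose one of the fixed directions $\phi'$ within $\pi/(kM)$ of $\bar p$. It belongs to a flat cut, with normal $u'$, in some round $j'$ of band $l$. We have $|u'-u(\bar p,1)|\le4L^3/(kM)$. Thus $\langle u',\xi\rangle>0$, and $p'=p_{u'}$ satisfies
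$$|p'-p|=O\big(L^4/(kM)\big),\qquad|\bar p'-\phi'|=O\big(L^{11}/(kM)\big).$$
By the choice of $k$, both distances are at most $1/M$. By condition 2, $p'$ lies in band $l$. Since $\langle\phi',\bar p'\rangle=a_{j'}-\zeta$,
$$|\bar p'|^2\le(a_{j'}-\zeta)^2+\zeta\le a_{j'}^2 . \tag{5.6}$$
By (5.4) and (5.5), $p'\in\Gamma(\xi)$.

*Step 2: locating a nearest point.* Let $q=\Pi_{C_{i,c}}\xi$ be any point of $\Gamma(\xi)$ nearest to the origin. Then $|q|\le|p'|<|\xi|$, so $r=\xi-q\ne0$. The vector $r$ is a nonnegative combination of the normals of cuts that have index at most $i$ and are reached by $q$. Every normal has third coordinate at most $-1/2$, so the weights sum to at most $4L$.

Any foot $p^\circ$ is orthogonal to $\xi-p^\circ$, and hence
$$|q|^2=|p^\circ|^2+|q-p^\circ|^2-2\langle p^\circ,r\rangle . \tag{5.7}$$
By (5.6), $\langle p',u\rangle\lesssim M^{-3/2}$ for every normal $u$ in the list. Taking $p^\circ=p'$ gives
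$$\langle p',r\rangle\ge0,\qquad|q-p'|\lesssim M^{-3/4}.$$
So $q$ is interior to band $l$ by condition 2, and $|r|\ge1/(3L)$.

Suppose cut $i$ comes no later than the last steep cut of round $j'$. Then (5.6) gives $\langle p',r\rangle\le0$, so $q=p'$, which is a foot.

Otherwise, let $j\ge j'$ be the last round whose steep cuts all precede cut $i$. The floor at $h_l$ does not precede cut $i$, because $q_3<h_l$. So round $j$ belongs to band $l$, and $q\in P_j$. By (a) and (b), $r$ involves only

- at most one flat normal $u=u(\phi,a_j-\zeta)$, with weight $\alpha$;
- steep normals of rounds $j$ and $j+1$ of this band, with total weight $\alpha_1$;
- the normal of the floor, with weight $\alpha_0$.

By (5.6),
$$0\le\langle p',r\rangle/p'_3\le5k\zeta\alpha-(\tau-5k\zeta)\alpha_1-\alpha_0 .$$
Thus $\alpha>0$, $\alpha_1\lesssim M^{-1/2}$ and $\alpha_0\lesssim M^{-2}$. By (b) and (c), the steep normals involved are within $\lesssim1/M$ of $u$. Therefore
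$$|r-(\alpha+\alpha_1)u|\lesssim M^{-3/2}. \tag{5.8}$$

*Step 3: the nearest point is a foot.* We have $-\zeta^2h_0\le\langle u,q\rangle\le3\zeta q_3$. We first check that $\operatorname{dist}(q,W_u)\lesssim\zeta$.

If $\langle u,q\rangle\ge0$, keep the height fixed and move $\bar q$ in the direction $-\phi$ until the point meets $u^\perp$. This takes a distance of at most $3\zeta$. The section of $P_j$ is a regular polygon with an even number of sides, symmetric about the line $\phi^\perp$, so the point stays in $P_j$.

If $\langle u,q\rangle<0$, move toward the point $x$ of the same height with $\bar x=a_j\phi$. That point lies in $P_j$ and has $\langle u,x\rangle\ge\zeta h_0$. So we meet $u^\perp$ after at most a fraction $\zeta$ of the segment.

Together with (5.8), this gives $\operatorname{dist}(p_u,W_u)\lesssim M^{-3/2}$. By condition 3, $p_u\in W_u$. Also $\langle u,\xi\rangle>0$, by (5.8) and $|r|\ge1/(3L)$. Hence $p_u\in\Gamma(\xi)$ by (5.5).

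The foot $p_u$ is orthogonal to $u$ and has negative inner product with the normal of the floor. By (5.4), its inner product with each steep normal in $r$ is at most $(p_u)_3(7\zeta-\tau)<0$. Thus $\langle p_u,r\rangle\le0$. Now (5.7) and the minimality of $|q|$ give $q=p_u$.

In both cases $q$ is a foot different from $\xi$. By condition 3 it lies on no cut plane, so $\xi$ is clean. □

*Proof of Theorem 5.1.* For large $s$, apply Lemma 5.2 with $L=\lfloor(s-3)^{1/C}\rfloor$, where $C$ is the constant of that lemma. Then apply Lemma 5.1 with $\delta=1/L$. The failure probability is $O(1/L)=O(s^{-1/C})$. The remaining values of $s$ are covered by enlarging the constant in the theorem. □

## 6 Discussions

Under (1.1), the prediction-tuned Lasso cannot be consistent for selection along any sequence of problems with bounded $s$, however the design and the coefficients change with $n$. Theorem 5.1 shows that it can be consistent along suitable sequences with $s\to\infty$, however slowly $s$ grows.

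Theorem 5.1 marks the limit of what can be proved for all designs, and it is not a practical recommendation. Its designs are very ill conditioned, and it recovers the set of variables without recovering their signs. Indeed, by Lemma 3.1, correct signs require $e$ to lie in the tube of $\operatorname{sign}\beta_S$, which is contained in a half-space.

All our results concern the minimizer of the true loss. They do not cover cross validation or other estimates of that loss. For orthonormal designs, the Lars and the Forward Stagewise regression with infinitesimal steps have the same path as the Lasso (Efron, Hastie, Johnstone & Tibshirani 2004). So Theorem 3.1 applies to them when they are tuned over the whole path. We make no claim about them for correlated designs.

We have not computed the constants in (1.2), and the two exponents are not shown to match. The exact order of $1-P^*(s)$ remains open.
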